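\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}
\usepackage{enumitem}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{Projection onto the capped simplex by widening a window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof that the $\calO(D^2)$ search of Wang and Lu finds the exact solution of
  \begin{equation*}
    \min_{\x\in\bbR^D}\quad \frac12\norm{\x-\y}^2
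    \qquad\text{s.t.}\quad \x^\top\1=s,\quad \0\le\x\le\1 .
  \end{equation*}
  The proof rests on one averaging step, which widens a feasible candidate until it is visibly optimal. It needs no KKT conditions, compactness or intermediate value theorem. The same step, run as a loop, computes the projection in $\calO(D)$ operations after sorting.
\end{abstract}

\section{The Problem}

Let $D\ge1$, $\y\in\bbR^D$ and $s\in[0,D]$. The \emph{capped simplex} consists of the points of the cube $[0,1]^D$ whose coordinates add up to $s$. Projecting $\y$ onto it means solving
\begin{equation}\label{e:problem}
  \min_{\x\in\bbR^D}\quad \frac12\norm{\x-\y}^2
  \qquad\text{s.t.}\quad \x^\top\1=s,\quad \0\le\x\le\1 .
\end{equation}
\citet{WangLu15} showed that, once $\y$ is sorted, the solution can be found by applying a constant-time test to $\calO(D^2)$ pairs of indices. They derive this from the KKT system, which has $2D+1$ multipliers. This note proves their result by direct arithmetic. We allow ties in $\y$, non-integer $s$, and the endpoints $s=0$ and $s=D$, and we do not assume that a minimizer exists.

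\begin{rmk}\label{r:standard}
  The usual treatment of \eqref{e:problem} writes the solution as $x_i=\min\{1,\max\{0,y_i+\gamma\}\}$, where $\gamma$ is a root of the piecewise linear equation $\sum_i x_i=s$ \citep[Theorem~6.27]{Beck17}. A root exists by duality or by continuity; see \citet[Lemma~14]{Hazan06} for the latter argument when $s=1$. It is then located by a search among the $2D$ breakpoints \citep{Brucker84,Kiwiel08,Fahrbach26} or by Newton's method \citep{Ang21}. The best breakpoint searches take linear time even on unsorted input, so our contribution concerns the proof and not the running time.
\end{rmk}

\begin{rmk}
  As Wang and Lu observe, a common cap $t>0$ in place of $1$ is handled by dividing $\y$ and $s$ by $t$ and multiplying the answer by $t$. Everything below therefore covers that case too.
\end{rmk}

\section{The algorithm}

The constraints are symmetric in the coordinates, so we may sort $\y$ and assume $y_1\le\dots\le y_D$. Put $y_0=-\infty$, $y_{D+1}=+\infty$ and $T_k=y_1+\dots+y_k$, with $T_0=0$. For integers $0\le a\le b\le D$ and a real number $\gamma$, let
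\begin{equation}\label{e:candidate}
  \x(a,b,\gamma)=[\,\underbrace{0,\dots,0}_{a},\ \underbrace{y_{a+1}+\gamma,\dots,y_b+\gamma}_{\text{the window}},\ \underbrace{1,\dots,1}_{D-b}\,]^\top .
\end{equation}
The window has \emph{width} $b-a$, and its entries are in ascending order. The search of Wang and Lu \emph{accepts} a pair $(a,b)$ with $a<b$ if
\begin{equation}\label{e:test}
  y_a+\gamma\le0<y_{a+1}+\gamma
  \quad\text{and}\quad
  y_b+\gamma<1\le y_{b+1}+\gamma,
  \qquad\text{where}\quad
  \gamma=\frac{s+b-D+T_a-T_b}{b-a}.
\end{equation}
It accepts a pair with $a=b$ if $s=D-a$ and $y_{a+1}-y_a\ge1$; here \eqref{e:candidate} does not depend on $\gamma$. The search runs through the pairs and returns \eqref{e:candidate} for the first one accepted.\footnote{This is the test derived in Section~3 of \citet{WangLu15}. Their pseudocode has a few misprints: $n$ stands for $D$, the summand of $T_k$ should be $y_j$, the last comparison should be $y_{b+1}+\gamma\ge1$, and a successful test should exit both loops.}

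Algorithm~\ref{alg:widen} goes to the answer directly, and we use it to prove that the search succeeds.

\begin{algorithm}[ht]
  \caption{Projection onto the capped simplex by widening the window.}
  \label{alg:widen}
  \renewcommand{\algorithmicrequire}{\textbf{Input:}}
  \renewcommand{\algorithmicensure}{\textbf{Output:}}
  \begin{algorithmic}[1]
    \REQUIRE $y_1\le\dots\le y_D$ and $s\in[0,D]$.
    \STATE $b\gets\max\{1,\lceil D-s\rceil\}$, \quad $a\gets b-1$, \quad $\gamma\gets s+b-D-y_b$.
    \WHILE{$y_a+\gamma>0$ or $y_{b+1}+\gamma<1$}
    \IF{$y_a+\gamma>0$}
    \STATE $\delta\gets y_a+\gamma$, \quad $a\gets a-1$.
    \ELSE
    \STATE $\delta\gets y_{b+1}+\gamma-1$, \quad $b\gets b+1$.
    \ENDIF
    \STATE $\gamma\gets\gamma-\delta/(b-a)$.
    \ENDWHILE
    \ENSURE $\x(a,b,\gamma)$.
  \end{algorithmic}
\end{algorithm}

\begin{thm}\label{t:main}
  Exactly one pair $(a,b)$ is accepted, and its vector \eqref{e:candidate} is the unique solution of \eqref{e:problem}. Hence the search of Wang and Lu solves \eqref{e:problem} in $\calO(D^2)$ arithmetic operations and comparisons. Algorithm~\ref{alg:widen} returns the same vector in $\calO(D)$ such operations.
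\end{thm}

\section{The proof}

Call a triple $(a,b,\gamma)$ \emph{feasible} if $\x(a,b,\gamma)$ lies in the capped simplex. Call it \emph{final} if it is feasible and meets the stopping condition of Algorithm~\ref{alg:widen},
\begin{equation}\label{e:stop}
  y_a+\gamma\le0,\qquad y_{b+1}+\gamma\ge1 .
\end{equation}

\begin{enumerate}[label=(\roman*)]
\item \emph{A final triple gives the unique solution.}
  Let $\x=\x(a,b,\gamma)$. By \eqref{e:stop} and the ordering of $\y$, each $x_i$ is the point of $[0,1]$ nearest to $y_i+\gamma$. So $\x$ is the unique minimizer of $\norm{\z-\y-\gamma\1}^2$ over $\z$ in the cube, and hence over the capped simplex. On the latter set this function differs from $\norm{\z-\y}^2$ by the constant $D\gamma^2-2\gamma(s-T_D)$.

\item \emph{Algorithm~\ref{alg:widen} reaches a final triple.}
  The initial triple is feasible, because its window is the single entry $s-(D-b)\in[0,1]$. A pass through the loop extends the window by one place, to width $w$ say. It replaces a $0$ by $\delta>0$ or a $1$ by $1+\delta<1$, and then subtracts $\delta/w$ from all $w$ window entries. The sum is unchanged. The window is sorted, so to see that it stays in $[0,1]$ we check its two ends:
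  \begin{itemize}
  \item if $\delta>0$, the left end is $\delta-\delta/w\ge0$, and the right end has gone down;
  \item if $\delta<0$, the right end is $1+\delta-\delta/w\le1$, and the left end has gone up.
  \end{itemize}
  Thus the triple stays feasible. The values $y_0=-\infty$ and $y_{D+1}=+\infty$ keep $a\ge0$ and $b\le D$, so the loop stops after at most $D-1$ passes.

\item \emph{The accepted pairs are those of the final triples with no $0$ or $1$ in the window.}
  For $a<b$ this restates \eqref{e:test}, whose formula for $\gamma$ says that the sum is $s$. For $a=b$, feasibility means $s=D-a$, and some real $\gamma$ satisfies \eqref{e:stop} exactly when $y_{a+1}-y_a\ge1$.
\end{enumerate}

Take the final triple from (ii) and reassign any $0$'s and $1$'s in its window to the outer blocks. This preserves both the vector and \eqref{e:stop}, so by (iii) some pair is accepted. By (i) and (iii), any accepted pair gives the unique solution, with $a$ and $D-b$ equal to its numbers of $0$'s and $1$'s. There is therefore only one such pair. Given the partial sums, each of the $\calO(D^2)$ tests takes constant time, as does each pass of Algorithm~\ref{alg:widen}. This proves Theorem~\ref{t:main}. \qed

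\begin{rmk}
  Step (ii) widens any feasible triple of positive width that is not final. So the argument can be remembered in one sentence: \emph{the projection is the feasible vector of the form \eqref{e:candidate} with the widest window.} This is a two-sided form of the largest-index rule for the probability simplex \citetext{\citealp{Duchi08}; \citealp[Theorem~1]{WangCarreira13}}. A one-sided version of the induction, applied to the KKT conditions, appears in \citet[Appendix~B]{Deng26}.
\end{rmk}

\begin{rmk}
  Step (i) is the classical Lagrangian sufficiency argument \citep{Everett63}, written out in full. The update in (ii) is also classical. If $\mathbf{v}$ is the initial vector, Algorithm~\ref{alg:widen} amounts to pooling adjacent violators \citep{Ayer55} in the sequence $\y-\mathbf{v}$, with the window as the only pool. The closest earlier work is thus the reduction of permutahedron projections to isotonic optimization by \citet{LimWright16}; see also \citet{Gomez26} for integer $s$. For the related top-$k$-sum projection, \citet{RothCui23} replace a quadratic search over index pairs by linear-time methods based on the KKT conditions. What we add is the observation that pooling keeps the candidate feasible, and that this fact can replace both the reduction and the theory of isotonic regression in a proof of Theorem~\ref{t:main}.
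\end{rmk}

\begin{rmk}
  The shortest alternative we know combines (i) and (iii) with the continuity argument of Remark~\ref{r:standard}. If one takes the intermediate value theorem for granted and wants only the quadratic search, that proof is no longer than ours. Ours is simpler in two other respects. First, it calls on no existence theorem: it uses finitely many field operations and comparisons, and is valid over any ordered field. Second, it needs one argument where the usual treatment needs two. Step (ii) both shows that $\gamma$ exists and computes it in linear time, so the piecewise linear function, its breakpoints and its flat pieces never have to be analyzed. Since the window is never empty, Algorithm~\ref{alg:widen} also needs no separate branch for solutions in $\{0,1\}^D$.
\end{rmk}

\section{Example}

Table~\ref{tab:run} traces Algorithm~\ref{alg:widen} for $\y=[-0.5,\,0.1,\,0.3,\,0.8,\,1.6]^\top$ and $s=2.5$. The window grows once to the left and once to the right, and every row is feasible. In the last row $y_1+\gamma=-0.4$ and $y_5+\gamma=1.7$, so the triple is final. The search of Wang and Lu accepts the same pair $(1,4)$, for which \eqref{e:test} gives $\gamma=(2.5+4-5-1.2)/3=0.1$.

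\begin{table}[ht]
  \centering
  \caption{A run of Algorithm~\ref{alg:widen}, with the window in bold.}
  \label{tab:run}
  \begin{tabular}{|c|c|c|c|l|}
    \hline
    Pass & $\delta$ & $(a,b)$ & $\gamma$ & \multicolumn{1}{c|}{$\x(a,b,\gamma)^\top$} \\ \hline
    start &         & $(2,3)$ & $0.20$ & $[0,\ 0,\ \mathbf{0.5},\ 1,\ 1]$ \\ \hline
    1     & $0.30$  & $(1,3)$ & $0.05$ & $[0,\ \mathbf{0.15},\ \mathbf{0.35},\ 1,\ 1]$ \\ \hline
    2     & $-0.15$ & $(1,4)$ & $0.10$ & $[0,\ \mathbf{0.2},\ \mathbf{0.4},\ \mathbf{0.9},\ 1]$ \\ \hline
  \end{tabular}
\end{table}

\begin{thebibliography}{15}

\bibitem[Ang et~al.(2021)]{Ang21}
A.~Ang, J.~Ma, N.~Liu, K.~Huang, and Y.~Wang.
\newblock Fast projection onto the capped simplex with applications to sparse regression in bioinformatics.
\newblock arXiv:2110.08471, 2021.

\bibitem[Ayer et~al.(1955)]{Ayer55}
M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman.
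\newblock An empirical distribution function for sampling with incomplete information.
\newblock \emph{Annals of Mathematical Statistics}, 26:641--647, 1955.

\bibitem[Beck(2017)]{Beck17}
A.~Beck.
\newblock \emph{First-Order Methods in Optimization}.
\newblock SIAM, 2017.

\bibitem[Brucker(1984)]{Brucker84}
P.~Brucker.
\newblock An $O(n)$ algorithm for quadratic knapsack problems.
\newblock \emph{Operations Research Letters}, 3:163--166, 1984.

\bibitem[Deng et~al.(2026)]{Deng26}
C.~Deng, J.~Fan, B.~Ren, Z.~Lyu, J.~Peng, H.~Wu, and J.~Wang.
\newblock Achieving $\alpha$-fairness in clustered cell-free networking: A tight relaxation approach.
\newblock arXiv:2605.16960, 2026.

\bibitem[Duchi et~al.(2008)]{Duchi08}
J.~Duchi, S.~Shalev-Shwartz, Y.~Singer, and T.~Chandra.
\newblock Efficient projections onto the $\ell_1$-ball for learning in high dimensions.
\newblock In \emph{Proc. ICML}, pages 272--279, 2008.

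\bibitem[Everett(1963)]{Everett63}
H.~Everett~III.
\newblock Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\newblock \emph{Operations Research}, 11:399--417, 1963.

\bibitem[Fahrbach et~al.(2026)]{Fahrbach26}
M.~Fahrbach, M.~Liaee, and M.~Zadimoghaddam.
\newblock Accelerated relax-and-round for concave coverage problems.
\newblock arXiv:2605.06900, 2026.

\bibitem[Gomez et~al.(2026)]{Gomez26}
C.~Gomez, P.~Wang, and L.~Tang.
\newblock Differentiable zero-one loss via hypersimplex projections.
\newblock arXiv:2602.23336, 2026.

\bibitem[Hazan(2006)]{Hazan06}
E.~Hazan.
\newblock Approximate convex optimization by online game playing.
\newblock arXiv:cs/0610119, 2006.

\bibitem[Kiwiel(2008)]{Kiwiel08}
K.~C. Kiwiel.
\newblock Breakpoint searching algorithms for the continuous quadratic knapsack problem.
\newblock \emph{Mathematical Programming}, 112:473--491, 2008.

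\bibitem[Lim and Wright(2016)]{LimWright16}
C.~H. Lim and S.~J. Wright.
\newblock Efficient Bregman projections onto the permutahedron and related polytopes.
\newblock In \emph{Proc. AISTATS}, PMLR 51, pages 1205--1213, 2016.

\bibitem[Roth and Cui(2023)]{RothCui23}
J.~Roth and Y.~Cui.
\newblock On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set.
\newblock arXiv:2310.07224, 2023.

\bibitem[Wang and Carreira-Perpi{\~n}{\'a}n(2013)]{WangCarreira13}
W.~Wang and M.~{\'A}. Carreira-Perpi{\~n}{\'a}n.
\newblock Projection onto the probability simplex: An efficient algorithm with a simple proof, and an application.
\newblock arXiv:1309.1541, 2013.

\bibitem[Wang and Lu(2015)]{WangLu15}
W.~Wang and C.~Lu.
\newblock Projection onto the capped simplex.
\newblock arXiv:1503.01002, 2015.

\end{thebibliography}

\end{document}
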